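# The price of monotonicity in streaming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to pro-rata a rule for sharing streaming revenues can be if its payments are stable (they lie in the core) and artist monotonic (extra streams for one artist never raise the payment of another). Such a rule must depart from pro-rata even where pro-rata is already stable, and we measure by how much. Fix any distribution of listening activity and any convex measure of the dispersion of payments per stream, leaving the number of artists unrestricted. Then the user-centric rule minimizes the worst-case distance to pro-rata, and it still does so if only problems at which pro-rata is stable are counted. On those problems, with $n\ge 3$ artists and unrestricted activity, the largest share of the pro-rata payments that can be guaranteed lies between $2/(\sqrt n+2)$ and $2/\sqrt n$ in the aggregate, and between $1/n$ and $1/(n-1)$ artist by artist. If monotonicity is weakened so that rivals may gain when an artist wins new fans, exactly one stable, scale invariant and weakly monotonic rule agrees with pro-rata whenever pro-rata is stable.

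## 1 Introduction

Most music platforms pool their subscription fees and pay the same amount for every stream. This is the **pro-rata** rule. Its best-known rival is the **user-centric** rule, which passes each fee on to the artists that the subscriber played, in proportion to the plays (e.g., Alaei et al., 2022).

We work in the model of Bergantiños and Moreno-Ternero (2025a). They show that pro-rata may fail to be *stable*: a group of artists may be paid less than the fees of the users who listen only to them. The user-centric rule is always stable. Their study of monotonicity (Bergantiños and Moreno-Ternero, 2026) points the other way. The pro-rata index satisfies all five of the monotonicity axioms introduced there, whereas the user-centric and Shapley indices satisfy only *artist monotonicity*.

This suggests repairing pro-rata instead of replacing it. A platform could keep it where it is stable, correct it elsewhere, and try to preserve monotonicity. We impose the axioms on payments, and artist monotonicity is then the only one of the five that is compatible with stability. Our question is therefore the following. *How close to pro-rata can a stable and artist monotonic rule be?* We consider three criteria:

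*Dispersion*: how unequal payments per stream can become, given how unequal the users are in their listening activity.

*Aggregate guarantee*: how much of the revenue stays with its pro-rata recipients, given the number of artists.

*Individual guarantee*: what fraction of her pro-rata payment every artist keeps, given the number of artists.

Our main result concerns dispersion. For every distribution of activity and every convex measure of dispersion, no stable and artist monotonic rule has a better worst case than the user-centric rule, when the number of artists is unrestricted. This holds even if we only count problems at which pro-rata is stable and each user plays each artist at most once. Suppose, for instance, that half of the users listen nine times as much as the other half. The user-centric rule never moves more than 40% of the revenue away from its pro-rata recipients. Every stable and artist monotonic rule comes arbitrarily close to moving 40%, or moves more, at problems where stability requires no change at all.

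For the other two criteria, we take $n\geq 3$ artists and problems at which pro-rata is stable. The best aggregate guarantee is asymptotically $2/\sqrt n$, and a **weighted Shapley** rule attains it asymptotically. The best individual guarantee is asymptotically $1/n$, which the **Shapley** rule provides. None of the impossibility results assumes additivity, symmetry, anonymity or continuity.

These losses come from one part of artist monotonicity: that no rival gains when an artist wins *new* fans. Without that part, the repair is possible. Together with scale invariance, the remaining requirements characterize the **constrained pro-rata** rule.

The conflict between monotonicity and the core is classical for general games (Young, 1985). In streaming problems the two are compatible, so the issue is what they cost. The closest earlier work is Ghosh et al. (2025). Their *engagement monotonicity* is equivalent, for rules, to artist monotonicity, and they show that fraud-proof rules allow unbounded ratios between payments per stream. Dietzenbacher and Núñez-Lugilde (2026) examine the monotonicity and stability of rules induced by claims rules. To our knowledge, the question above has not been studied. We borrow the technique of averaging over random instances from Immorlica et al. (2008), who use it to bound cross-monotonic cost sharing. The constrained pro-rata allocation is an instance of the lexicographically optimal base of Megiddo (1974) and Fujishige (1980), a weighted form of the solution of Dutta and Ray (1989). Our contribution there is the characterization.

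Section 2 presents the model, the rules and the axioms. Section 3 contains the bounds for the three criteria. Section 4 characterizes the constrained pro-rata rule. Section 5 concludes.

## 2 Streaming problems

A **streaming problem** is a triple $(N,M,t)$. Here $N$ is a finite set of $n$ artists, $M$ is a finite set of $m$ users, and the nonnegative integer $t_{ij}$ is the number of times user $j$ streamed artist $i$. Every user streams something and pays a fee of $1$. We write $t$ for the problem when $N$ and $M$ are clear.

Let $T_i=\sum_j t_{ij}$, $T^j=\sum_i t_{ij}$ and $T=\sum_i T_i$. Artist $i$ is *null* if $T_i=0$. Her *fans* are $F_i=\{j:t_{ij}>0\}$, and the *list* of user $j$ is $L^j=\{i:t_{ij}>0\}$. For $S\subseteq N$, let $F_S=\bigcup_{i\in S}F_i$ and $T_S=\sum_{i\in S}T_i$. Likewise, $x_S=\sum_{i\in S}x_i$ for any vector $x$.

An **allocation** is a vector $x\in\mathbb R^N_+$ with $x_N=m$. A **rule** selects an allocation for each problem. In the terminology of Bergantiños and Moreno-Ternero (2026), a rule is a budget balanced index.

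An allocation is **stable** if $x_S\ge|\{j:L^j\subseteq S\}|$ for each $S\subseteq N$. Taking complements, this is equivalent to
$$x_S\le |F_S|\quad\text{for each }S\subseteq N. \tag{1}$$
In particular, null artists get nothing. Bergantiños and Moreno-Ternero (2025a) prove that $x$ is stable if and only if it has a **payment matrix**. This is a matrix $z\ge0$ with $\sum_i z_{ij}=1$ for each $j$, $\sum_j z_{ij}=x_i$ for each $i$, and $z_{ij}=0$ whenever $t_{ij}=0$.

The **pro-rata**, **user-centric**, **Shapley** and **weighted Shapley** rules are, respectively,
$$P_i(t)=\frac{T_i}{T}\,m,\qquad U_i(t)=\sum_{j\in F_i}\frac{t_{ij}}{T^j},\qquad Sh_i(t)=\sum_{j\in F_i}\frac1{|L^j|},\qquad W_i(t)=\sum_{j\in F_i}\frac{T_i}{T_{L^j}}.$$
The third is studied by Ginsburgh and Zang (2003) and Bergantiños and Moreno-Ternero (2025b). The fourth divides each fee within the user's list according to streams on the whole platform. It is a weighted Shapley value (Kalai and Samet, 1987), with weights $T_i$.

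The **constrained pro-rata** rule $C$ selects the stable allocation that minimizes $\sum_{i:T_i>0}x_i^2/T_i$. The minimizer is unique, by strict convexity.

We denote by $\mathcal P^*$ the set of problems at which $P(t)$ is stable.

**Example 1.** There are three artists and two users. Let
$$t'=\begin{pmatrix}30&0\\40&0\\0&10\end{pmatrix},\qquad t=\begin{pmatrix}30&20\\40&0\\0&10\end{pmatrix}.$$
The rules yield the following allocations.

| Rule | At $t'$ | At $t$ |
|---|---|---|
| $P$ | (0.75, 1, 0.25) | (1, 0.8, 0.2) |
| $U$ | (0.43, 0.57, 1) | (1.10, 0.57, 0.33) |
| $Sh$ | (0.5, 0.5, 1) | (1, 0.5, 0.5) |
| $W$ | (0.43, 0.57, 1) | (1.39, 0.44, 0.17) |
| $C$ | (0.43, 0.57, 1) | (1, 0.8, 0.2) |

Pro-rata is stable at $t$ but not at $t'$. From $t'$ to $t$, artist 1 wins a fan, and $C$ raises the payment of artist 2.

### 2.1 Monotonicity axioms

Throughout, $t$ and $t'$ are problems with the same artists and users, and inequalities between matrices hold entry by entry. Our central axiom is the following.

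**Artist monotonicity.** If $t\ge t'$ and they differ only in row $i$, then $R_i(t)\ge R_i(t')$, and $R_k(t)\le R_k(t')$ for each $k\ne i$.

As payments add up to $m$, the second conclusion implies the first. We shall use the axiom in the following form.

**Lemma 1.** *Let $R$ be artist monotonic. If $t\ge t'$ and both have the same row $k$, then $R_k(t)\le R_k(t')$.*

**Proof.** Starting from $t'$, replace the rows other than $k$ by those of $t$, one at a time. Each intermediate matrix is at least $t'$, so it is a problem. No step raises the payment of $k$. ∎

The other four axioms of Bergantiños and Moreno-Ternero (2026) read as follows for rules.

**Overall monotonicity.** If $t\ge t'$, then $R(t)\ge R(t')$.

**User monotonicity.** If $t\ge t'$ and they differ only in column $j$, then $R_i(t)\ge R_i(t')$ for each $i\in L^j(t)$.

**Reciprocal artist monotonicity.** If $t\ge t'$ and both have the same row $i$, then $R_i(t)\le R_i(t')$, and $R_k(t)\ge R_k(t')$ for each $k\neq i$.

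**Total artist monotonicity.** The conclusions of artist monotonicity hold whenever $T_i\ge T'_i$ and $T_k=T'_k$ for each $k\ne i$.

We add a weakening of artist monotonicity, which lets rivals gain when an artist wins new fans.

**Weak artist monotonicity.** If $t\ge t'$ and they differ only in row $i$, then $R_i(t)\ge R_i(t')$. If moreover $F_i(t)=F_i(t')$, then $R_k(t)\le R_k(t')$ for each $k\ne i$.

### 2.2 Extra axioms

The first axiom is also known as core selection.

**Stability.** For each problem, $R(t)$ is stable.

The second says that pro-rata is abandoned only when stability requires it.

**Minimal intervention.** For each $t\in\mathcal P^*$, $R(t)=P(t)$.

The third says that the unit in which streams are counted is irrelevant.

**Scale invariance.** For each problem and each positive integer $\lambda$, $R(\lambda t)=R(t)$.

## 3 Distance to the pro-rata rule

We begin by showing why artist monotonicity is the axiom to keep.

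**Proposition 1.** *(a) No stable rule satisfies overall, user, reciprocal artist or total artist monotonicity.*

*(b) The user-centric, Shapley and weighted Shapley rules are stable and artist monotonic.*

**Proof.** (a) Take three artists and one user. A stable rule pays $1$ to artist 1 at the profile $(1,0,0)$, and $1$ to artist 2 at $(0,1,0)$. Each of the first three axioms (the third applied to artist 3) then requires paying at least $1$ to both at $(1,1,0)$, which is impossible. For the fourth, consider
$$\begin{pmatrix}1&1&0\\0&0&2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2&0&0\\0&1&1\end{pmatrix}.$$
The artists' totals coincide, so the axiom requires the same allocation at both. But the only stable allocations are $(2,1)$ and $(1,2)$, respectively.

(b) Each rule is defined through a payment matrix. When row $i$ increases, the formula for an artist $k\ne i$ keeps its terms and numerators, and no denominator decreases. ∎

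The next table collects the properties of the five rules. Those not covered above are immediate, or follow from Example 1 and Theorem 4.

| Axiom / Rule | $P$ | $U$, $Sh$, $W$ | $C$ |
|---|---|---|---|
| Stability | No | Yes | Yes |
| Artist monotonicity | Yes | Yes | No |
| Weak artist monotonicity | Yes | Yes | Yes |
| Minimal intervention | Yes | No | Yes |
| Scale invariance | Yes | Yes | Yes |

### 3.1 The user-centric rule

Let $\varphi:[0,\infty)\to\mathbb R$ be convex, with $\varphi(1)=0$. We measure the distance from an allocation $x$ to pro-rata by
$$D_\varphi(x,t)=\sum_{i:T_i>0}\frac{T_i}{T}\,\varphi\!\left(\frac{x_i}{P_i(t)}\right).$$
The ratio $x_i/P_i(t)$ is the payment per stream of artist $i$, relative to the platform average. With $\varphi(r)=(r-1)^2$ we obtain its variance, and with $\varphi(r)=r\log r$ its Theil index. With $\varphi(r)=|r-1|/2$ and $x$ stable, we obtain the share of the revenue moved away from its pro-rata recipients.

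An **activity profile** is a vector $a=(a_1,\dots,a_g)$ of positive integers. A problem *has profile $a$* if its users can be split into groups $M_1,\dots,M_g$ of equal size so that, for some $\lambda>0$, $T^j=\lambda a_c$ for each $c$ and each $j\in M_c$. Every problem has some profile. Let
$$A=\sum_c a_c,\qquad \pi_c=\frac{a_c}{A},\qquad r_c=\frac{A}{g\,a_c},\qquad H_\varphi(a)=\sum_c\pi_c\,\varphi(r_c).$$
Group $c$ generates the share $\pi_c$ of the streams, and pays for each of them $r_c$ times the average price. Thus $H_\varphi(a)$ is the dispersion of the prices per stream that users pay. For $\varphi(r)=|r-1|/2$ it is the Hoover index of $a$, which equals $0.4$ when $a=(9,1)$.

**Theorem 1.** *Let $a$ be an activity profile and $\varphi$ as above.*

*(a) For each problem with profile $a$, $D_\varphi(U(t),t)\le H_\varphi(a)$.*

*(b) Let $R$ be stable and artist monotonic, and let $\varepsilon>0$. There is a problem $t\in\mathcal P^*$, with profile $a$ and all entries in $\{0,1\}$, such that $D_\varphi(R(t),t)>H_\varphi(a)-\varepsilon$. Its numbers of artists and users depend on $a$, $\varphi$ and $\varepsilon$.*

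Hence, among stable and artist monotonic rules, the least worst-case distance over problems with profile $a$ is exactly $H_\varphi(a)$. The user-centric rule attains it, and restricting attention to $\mathcal P^*$ does not lower it.

**Proof.** (a) For each non-null artist,
$$\frac{U_i(t)}{P_i(t)}=\sum_j\frac{t_{ij}}{T_i}\cdot\frac{T}{mT^j},$$
and $T/(mT^j)=r_c$ for $j\in M_c$. By Jensen's inequality,
$$D_\varphi(U(t),t)\le\sum_j\frac{T^j}{T}\,\varphi\!\left(\frac{T}{mT^j}\right)=H_\varphi(a).$$

(b) In the problems we construct, each group of users listens mostly to its own genre. A few random additional streams make pro-rata stable. Their density varies across artists over many orders of magnitude, and this prevents a monotonic rule from using them.

Assume $a_1\ge\dots\ge a_g$, so that $r_1\le\dots\le r_g$. Fix an integer $q>2g$, and let $\delta=1/(2qA)$ and $p=\delta^q$. Fix an integer $s$ with $(1-p)^s<1/(2A)$, and an integer $K\ge 4s/p$.

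*Step 1. A random problem.* There are $g$ groups $M_1,\dots,M_g$ of $K$ users each, so $m=gK$. For each $c$ there is a set $N_c$ of $qKa_c$ *genre artists*. There are also $Ka_1$ *filler artists*, in a fixed order.

Given a set $Z_i\subseteq M$ for each genre artist $i$, define the 0–1 matrix $t(Z)$ as follows.

- The fans of $i\in N_c$ are $M_c\cup Z_i$.
- A user in $M_c$ who streams $e$ genre artists also streams the first $\max\{0,(q+1)Ka_c-e\}$ fillers. There are enough fillers because $e\ge qKa_c$.

Independently for each genre artist $i$, draw a *level* $\ell_i$ uniformly from $\{1,\dots,q\}$. Then include each user in $Z_i$ independently with probability $\delta^{\ell_i}$. Call the draw *good* if:

1. each user belongs to at most $K$ of the sets $Z_i$;
2. each $Z_i$ has at least $pm/2$ users;
3. the sets $Z_i$ of any $s$ genre artists together contain at least $(1-\frac1{2A})m$ users;
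4. for each $c$, at most $2Ka_c$ artists in $N_c$ have level 1.

Let $\gamma$ be the probability of a good draw. We claim that $\gamma\to1$ as $K\to\infty$, with $q$ and $s$ fixed. We use the inequality of Hoeffding (1963): a sum of $h$ independent variables in $[0,1]$ deviates from its mean by more than $\eta h$ with probability at most $2e^{-2\eta^2h}$.

The count in condition 1 has $qKA$ independent terms and mean at most $K/2$. Given the levels, the counts in conditions 2 and 3 have $m$ independent terms, and means at least $pm$ and $(1-(1-p)^s)m$, respectively. The count in condition 4 has $qKa_c$ independent terms and mean $Ka_c$. So each requirement fails with probability exponentially small in $K$. The number of requirements is polynomial in $K$, and the claim follows.

*Step 2. At a good draw, $t(Z)$ has profile $a$ and belongs to $\mathcal P^*$.* By condition 1, a user in $M_c$ streams at most $qKa_c+K$ genre artists. Her total is therefore exactly $(q+1)Ka_c$. The problem has profile $a$, and $T=(q+1)K^2A$.

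Let $S\subseteq N$ and $\sigma=|F_S|/m$. By (1), we must show that $T_S/T\le\sigma$. We may assume $\sigma<1$. Then $S$ is disjoint from some $N_c$. As each artist in $N_c$ has at least $K$ streams,
$$\frac{T_S}{T}\le 1-\frac{qK^2a_c}{T}\le1-\frac1{2A}.$$
If $S$ contains at least $s$ genre artists, condition 3 gives the conclusion.

Suppose it contains fewer. The fillers in $S$ have at most $Ka_1\sigma m$ streams, which is a share of $T$ of at most $\sigma g/(q+1)\le\sigma/2$. This suffices if $S$ contains no genre artist. Otherwise $\sigma\ge p/2$, by condition 2. Each genre artist has a share of at most $m/T\le1/K$, so those in $S$ have a share of at most $s/K\le p/4\le\sigma/2$. Again $T_S/T\le\sigma$.

*Step 3. The effect of monotonicity.* For $c<g$, let $S_c$ be the set of artists in $N_1\cup\dots\cup N_c$ whose level is at least 2. Let $X_c=R_{S_c}(t(Z))/m$. We show that, over all draws,
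$$\mathbb E[X_c]\le\frac cg+\delta. \tag{2}$$

Draw a further set $V\subseteq M$, which includes each user with probability $\delta$, independently across users and of everything else. Let $t^-$ be the 0–1 matrix in which fillers are null and, for each $c$, the fans of $i\in N_c$ are $M_c\cup(Z_i\cap V)$. Every user streams her own genre, so $t^-$ is a problem.

Fix a genre artist $k$, and obtain $Z^k$ from $Z$ by replacing $Z_k$ with $Z_k\cap V$. Then $t(Z^k)\ge t^-$, and both have the same row $k$. By Lemma 1,
$$R_k(t(Z^k))\le R_k(t^-).$$
Given $\ell_k=\ell<q$, the set $Z_k\cap V$ includes each user independently with probability $\delta^{\ell+1}$, and it is independent of the sets $Z_i$ with $i\neq k$. So the law of $Z^k$ given $\ell_k=\ell$ is the law of $Z$ given $\ell_k=\ell+1$. As all levels are equally likely,
$$\mathbb E\big[R_k(t(Z))\,\mathbf 1_{\{\ell_k\ge2\}}\big]=\mathbb E\big[R_k(t(Z^k))\,\mathbf 1_{\{\ell_k<q\}}\big]\le\mathbb E\big[R_k(t^-)\big].$$
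Add these inequalities over $k\in N_1\cup\dots\cup N_c$, noting that $t^-$ does not depend on $k$. At $t^-$, all fans of these artists lie in $M_1\cup\dots\cup M_c\cup V$. By stability, the right-hand sides add up to at most $cK+\delta m$. This proves (2).

*Step 4. The distance.* Let $\theta_c$ be the right derivative of $\varphi$ at $r_c$, and let $\beta_c=\varphi(r_c)-\theta_cr_c$. Then $\theta_1\le\dots\le\theta_g$, and $\varphi(r)\ge\theta_cr+\beta_c$ for each $r\ge0$.

Put $S_0=\varnothing$ and $S_g=N$. Let $G_c=S_c\setminus S_{c-1}$ and $\tau_c=T_{G_c}/T$. Apply the $c$-th linear bound to the non-null artists in $G_c$, recalling that null artists are paid nothing. Summing by parts,
$$D_\varphi(R(t(Z)),t(Z))\ge\theta_g-Y+\sum_c\beta_c\tau_c,\qquad\text{where }Y=\sum_{c<g}(\theta_{c+1}-\theta_c)X_c\ge0.$$
Since $\pi_cr_c=1/g$, we also have
$$H_\varphi(a)=\theta_g-y+\sum_c\beta_c\pi_c,\qquad\text{where }y=\sum_{c<g}(\theta_{c+1}-\theta_c)\frac cg.$$

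At a good draw, each $G_c$ contains at least $(q-2)Ka_c$ artists of $N_c$, by condition 4. Hence $\tau_c\ge\frac{q-2}{q+1}\pi_c$. As $\tau$ and $\pi$ both add up to 1, it follows that $\sum_c|\tau_c-\pi_c|\le6/(q+1)$.

By (2), $\mathbb E[Y]\le y+\delta(\theta_g-\theta_1)$. As $Y\ge0$, some good draw has $Y\le\mathbb E[Y]/\gamma$. For the corresponding problem $t$,
$$H_\varphi(a)-D_\varphi(R(t),t)\le\frac{y+\delta(\theta_g-\theta_1)}{\gamma}-y+\frac{6\max_c|\beta_c|}{q+1}.$$
The numbers $y$, $\theta_c$ and $\beta_c$ depend only on $a$ and $\varphi$. Choosing first $q$ and then $K$ large makes the right-hand side smaller than $\varepsilon$. By Step 2, $t$ has the required properties. ∎

**Remark 1.** Both axioms are needed in statement (b). The rules $P$ and $C$ each satisfy one of them, and both are at distance zero on $\mathcal P^*$.

The proof of (b) evaluates $R$ only at 0–1 matrices. It therefore also applies to the museum pass problems of Ginsburgh and Zang (2003), in which only the set of visits of each customer is recorded.

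### 3.2 The weighted Shapley rule

We now fix the number of artists and leave activity unrestricted. The share of the revenue that an allocation leaves with its pro-rata recipients is
$$O(x,t)=\frac1m\sum_{i\in N}\min\{x_i,P_i(t)\}.$$

**Theorem 2.** *(a) For each problem with $n$ artists and each stable allocation $y$,*
$$O(W(t),t)\ge\frac{2}{\sqrt n+2}\,O(y,t).$$
*In particular, $O(W(t),t)\ge 2/(\sqrt n+2)$ if $t\in\mathcal P^*$.*

*(b) Let $R$ be stable and artist monotonic, and let $n\ge3$. There is a problem $t\in\mathcal P^*$ with $n$ artists such that $O(R(t),t)<\min\{1,2/\sqrt n\}$.*

**Proof.** (a) We omit the argument $t$. Let $S=\{i:W_i\ge P_i\}$, $B=N\setminus S$ and $u=P_S$. Both $W$ and $P$ divide $m$ among the non-null artists, so $S$ contains one of them and $u>0$. Let $b_i=\min\{y_i,P_i\}$. Then
$$m\,O(W)=u+W_B,\qquad m\,O(y)\le u+b_B.$$

Under $W$, user $j$ divides her fee within $L^j$ in proportion to $P$. For each $i\in L^j\cap B$, the amount that she pays to $B$ is
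$$\frac{P_{L^j\cap B}}{P_{L^j\cap B}+P_{L^j\cap S}}\ge\frac{P_i}{P_i+u}.$$
Let $z$ be a payment matrix for $y$. As $\sum_{i\in B}z_{ij}\le1$, user $j$ pays $B$ at least $\sum_{i\in B}z_{ij}P_i/(P_i+u)$. Adding over users,
$$W_B\ge\sum_{i\in B}\frac{y_iP_i}{P_i+u}\ge\sum_{i\in B}\frac{b_i^2}{b_i+u}.$$

Let $\lambda=1/(\sqrt n+1)$. Expanding $(b_i-\lambda(b_i+u))^2\ge0$ gives $b_i^2/(b_i+u)\ge2\lambda b_i-\lambda^2(b_i+u)$. Therefore
$$u+W_B\ge(1-n\lambda^2)\,u+(2\lambda-\lambda^2)\,b_B.$$
Both coefficients equal $(2\sqrt n+1)/(\sqrt n+1)^2$, which is at least $2/(\sqrt n+2)$.

(b) Let $s=\lceil\sqrt n\,\rceil$ and $h=n-s+1$, and let $K$ be a positive integer. The users are one *heavy* user and $h$ blocks of $K$ users, so $m=hK+1$. Assign a different *niche* artist to each block, uniformly at random. Call the remaining $s-1$ artists *stars*. In the problem $t$, the heavy user streams every artist $K^2$ times. Each other user streams every star once, and the niche artist of her block once.

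We check (1) for pro-rata. A coalition containing a star has all users as fans. A niche artist has the smallest total, so pro-rata pays her at most $m/n\le K$. Blocks are disjoint, so (1) also holds for coalitions of niche artists. Thus $t\in\mathcal P^*$.

Fix a block, and condition on the niche artists of the other blocks. The remaining artists form a set $J$ of size $s$, and the niche artist $k$ of the fixed block is uniformly distributed on $J$. Obtain $t^-$ from $t$ by deleting the streams that the stars receive from the other blocks.

At $t^-$, all members of $J$ have the same row, so $t^-$ does not depend on which of them is $k$. By stability, $R_J(t^-)\le K+1$. By Lemma 1, $R_k(t)\le R_k(t^-)$. Hence the expected payment of $k$ at $t$ is at most $(K+1)/s$.

For some assignment, then, the niche artists receive at most $h(K+1)/s$ in total. Each star has $K^2+hK$ streams, and $T\ge nK^2$. For that assignment,
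$$O(R(t),t)\le\frac{s-1}{n}\Big(1+\frac hK\Big)+\frac1s\Big(1+\frac1K\Big).$$
As $K\to\infty$, this bound tends to $(s-1)/n+1/s$. The limit is smaller than $2/\sqrt n$, since $s-1<\sqrt n\le s$, and it equals $5/6$ when $n=3$. A large $K$ gives the statement. ∎

**Remark 2.** By statement (b), stability, artist monotonicity and minimal intervention are incompatible for each $n\ge3$. They are compatible for $n=2$, where artist monotonicity coincides with its weak version and Theorem 4 applies.

**Remark 3.** The user-centric rule has no guarantee that depends on $n$ alone. Take two artists. Let $m-1$ users have the column $(K,1)$, and let one user have the column $(1,K^2)$. Every allocation is stable, and $O(U(t),t)\to1/m$ as $K\to\infty$.

### 3.3 The Shapley rule

For the individual guarantee, equal division of each fee is almost optimal.

**Theorem 3.** *(a) For each problem $t\in\mathcal P^*$ with $n$ artists and each artist $i$, $Sh_i(t)\ge P_i(t)/n$.*

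*(b) Let $R$ be stable and artist monotonic, and let $n\ge3$. There are a problem $t\in\mathcal P^*$ with $n$ artists and a non-null artist $k$ such that $R_k(t)\le P_k(t)/(n-1)$.*

**Proof.** (a) We have $Sh_i(t)\ge|F_i|/n$, and $|F_i|\ge P_i(t)$ by (1).

(b) Let $N=M=\{1,\dots,n\}$. At $t'$, user 1 streams each artist $i<n$ exactly $(n-1)^2$ times, and each other user streams artist $n$ once. The first $n-1$ artists have a single fan between them. By stability, $R_k(t')\le1/(n-1)$ for some $k<n$.

Let $t$ have the same first column as $t'$, and let each other user stream every artist except $k$ once. By Lemma 1, $R_k(t)\le1/(n-1)$. At $t$ we have $T=n(n-1)^2$, so $P_k(t)=1$. A payment matrix for $P(t)$ is obtained by letting user 1 pay artist $k$, and each other user pay $P_i(t)/(n-1)$ to each $i\ne k$. Thus $t\in\mathcal P^*$. ∎

## 4 Characterization of the constrained pro-rata rule

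In Section 3, the comparisons that bound the payment of an artist all involve rivals winning new fans. We now exempt those comparisons. Pro-rata can then be repaired and, under scale invariance, in only one way.

For a non-null artist $i$, call $\rho_i=C_i(t)/T_i$ her *rate*. The next lemma is a special case of known properties of lexicographically optimal bases (Fujishige, 1980). We include its short proof.

**Lemma 2.** *Let $z$ be a payment matrix for $C(t)$.*

*(a) Each user pays only artists with the lowest rate in her list.*

*(b) For each $\rho$, the set $S$ of non-null artists with rate below $\rho$ satisfies $C_S(t)=|F_S|$.*

*(c) All rates are positive and rational.*

**Proof.** Suppose $z_{ij}>0$ and $\rho_k<\rho_i$ for some $k\in L^j$. Moving a small part of the fee of $j$ from $i$ to $k$ lowers the objective that defines $C$. This proves (a).

By (a), every user in $F_S$ pays her whole fee to $S$. No other user pays $S$, which gives (b).

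A non-null artist has a fan. That fan pays some artist, whose rate is positive and, by (a), no larger than hers. Finally, by (b), the artists who share a given rate receive an integer amount in total, so that rate is rational. ∎

**Theorem 4.** *A rule satisfies stability, minimal intervention, scale invariance and weak artist monotonicity if and only if it is the constrained pro-rata rule.*

**Proof.** The rule $C$ is stable and scale invariant by definition. By the Cauchy–Schwarz inequality, $P(t)$ minimizes its objective among all allocations that pay nothing to null artists. So $C$ satisfies minimal intervention.

For weak artist monotonicity, let $t\ge t'$ differ only in row $i$. Let $x=C(t)$ and $x'=C(t')$, with rates $\rho,\rho'$ and payment matrices $z,z'$. If $i$ is null at $t'$, then $x'_i=0$, and equal fan sets would mean $t=t'$, so there is nothing to prove. We may thus assume that both problems have the same non-null artists.

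Suppose $x_i<x'_i$, and let $S=\{k:\rho_k<\rho'_k\}$. Then $i\in S$, and $x_k<x'_k$ for each $k\in S$. Let user $j$ pay some $k\in S$ under $z'$. Each $l\in L^j(t)\setminus S$ differs from $i$, so it belongs to $L^j(t')$. By Lemma 2(a),
$$\rho_l\ge\rho'_l\ge\rho'_k>\rho_k.$$
As $k\in L^j(t)$, user $j$ pays her whole fee to $S$ under $z$. Thus $x_S\ge x'_S$, a contradiction. Hence $x_i\ge x'_i$.

Assume now that $F_i(t)=F_i(t')$, and let $S=\{k:\rho_k>\rho'_k\}$. Then $x_k>x'_k$ for each $k\in S$. If user $j$ pays some $k\in S$ under $z$, each $l\in L^j\setminus S$ satisfies $\rho'_l\ge\rho_l\ge\rho_k>\rho'_k$. So $j$ pays her whole fee to $S$ under $z'$. Thus $x'_S\ge x_S$, and $S$ must be empty. Hence $x_k\le x'_k$ for each $k\ne i$.

Conversely, let $R$ satisfy the four axioms. The proof of Lemma 1 shows that its conclusion holds for $R$ whenever the two problems have the same fan sets.

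Fix a problem $t$, let $x=C(t)$, and let $k$ be a non-null artist. For each non-null $i$, put $\mu_i=\rho_i/\rho_k$. By Lemma 2(c), there is a positive integer $\lambda$ such that each $\lambda\mu_i$ is a positive integer. Define $t^1$ by multiplying each non-null row $i$ of $t$ by $\lambda\mu_i$. Define $t^2$ by multiplying it by $\lambda\max\{1,\mu_i\}$ instead. The problems $t$, $\lambda t$, $t^1$ and $t^2$ have the same fan sets, and therefore the same stable allocations.

At $t^1$, artist $i$ has $\lambda x_i/\rho_k$ streams, so $P(t^1)=x$. This allocation is stable. By minimal intervention, $R(t^1)=x$.

Let $S$ be the set of non-null artists with $\rho_i<\rho_k$. We have $t^2\ge t^1$, and the two differ only in rows of $S$. Thus $R_i(t^2)\le x_i$ for each $i\notin S$. By stability and Lemma 2(b), $R_S(t^2)\le|F_S|=x_S$. Both allocations add up to $m$, so all these inequalities are equalities. In particular, $R_k(t^2)=x_k$.

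Finally, $t^2\ge\lambda t$, and both have the same row $k$. By scale invariance,
$$R_k(t)=R_k(\lambda t)\ge R_k(t^2)=x_k.$$
This holds for every non-null $k$, so $R(t)=x$. ∎

**Remark 4.** None of the four axioms can be dropped.

Pro-rata fails only stability, and user-centric fails only minimal intervention.

The rule that applies $P$ on $\mathcal P^*$ and $Sh$ elsewhere satisfies the first three axioms. It differs from $C$ at the problem $t'$ of Example 1.

For scale invariance, consider the problems with $N=M=\{1,2,3\}$, $F_1=F_2=\{1,2\}$, $F_3=\{3\}$ and $(T_1,T_2)=(2,3)$. None lies in $\mathcal P^*$, as that would require $T_1+T_2=2T_3$. Change $C$ at these problems from $(4/5,6/5,1)$ to $(1,1,1)$. Starting from any of them, $C$ pays artist 1 at least $1$ if she gains streams, and pays artist 2 at most $1$ if she loses streams. With these fan sets, artist 3 always gets $1$, and changing only $T_3$ leaves all payments unchanged. It follows that the modified rule satisfies the other three axioms.

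## 5 Conclusions

We have measured what stability and artist monotonicity jointly cost a platform that would like to pay the same amount for every stream. Given the distribution of activity, and with no bound on the number of artists, no rule with both properties has a smaller worst-case distance to pro-rata than the user-centric rule. This is so even on problems at which pro-rata is stable. Given the number of artists instead, the weighted Shapley and Shapley rules are asymptotically optimal for the aggregate and individual guarantees.

The monotonicity of pro-rata thus does not carry over to its stable repairs. A platform that wants stability with minimal intervention must accept that one artist can profit from the new fans of another. If it does, scale invariance and the rest of artist monotonicity leave only the constrained pro-rata rule.

Two questions remain open. Theorems 2 and 3 do not give the exact optimal guarantees for each fixed $n\geq 3$. And Theorem 1 does not say how much a rule can improve on user-centric when the activity profile and the number of artists are both fixed.
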